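# The Modulus of Lower Semicontinuity of the Perturbational Functional in Convex Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

An autonomous convex optimal control problem is studied whose integrand grows at least quadratically in the control, and which has an optimal trajectory with both ends in the interior of the state-space constraint. Up to a constant factor and a term $O(\delta^{4/5})$, an $L_2$-perturbation of the dynamics of size $\delta$ lowers the optimal value no more than a displacement of the endpoints by $\delta^{4/5}$. Neither smoothness nor a Slater condition is needed, and the exponent is optimal. If a costate exists, the coefficient of $\delta^{4/5}$ is bounded by an explicit sum over its jumps, with equality for a class of linear-quadratic problems.

## INTRODUCTION

Outrata and Kříž [7] dualized a state-constrained convex control problem in two ways, perturbing in $L_2$ either the state-space constraints or the system dynamics. For both perturbational functionals they proved lower semicontinuity at the origin, and noted that they could not prove subdifferentiability. The latter is in fact false in general, because the multipliers are measures. We ask what lies in between: *what is the modulus of this lower semicontinuity?* It determines how fast the dual iterations converge and how fast the multipliers grow.

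The estimates known to us require regular multipliers or regular trajectories. A linear modulus corresponds to a multiplier in $L_2$, cf. Dolgopolik [3]. Otherwise one assumes a Slater condition and interpolates the uniform norm of the constraint violation, as Hintermüller, Schiela and Wollner [5] do for partial differential equations. In one variable this argument gives the exponent $1/2$ for trajectories bounded in $W_2^1$ and $2/3$ for equi-Lipschitz ones. It reaches $4/5$ only with bounded second derivatives, which even bang-bang trajectories lack. Chizat's rates [2] for gradient methods over measures rest similarly on smoothness assumptions. Without a constraint qualification, Andrews, Carpentier and Taylor [1] obtain the order $k^{-1/2}$ for the constraint violation in the multiplier method.

We show that time invariance can replace both the smoothness and the Slater condition. The data may be arbitrary lower semicontinuous convex functions, so mixed constraints and unbounded controls are allowed. Unlike [7], we need pointwise control constraints, quadratic growth and interior endpoints. Under these assumptions Sec. 2 reduces the question to a convex function of $2n$ variables, and shows that the reduction is sharp for every modulus of that function. Sec. 3 bounds the coefficient of $\delta^{4/5}$ when a costate exists. Sec. 4 deduces orders of convergence for both dual problems of [7] when the finite-dimensional modulus is of Hölder type.

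Comparing a solution with its translates is the classical difference quotient method; for its use with duality see [10]. The monotone function in Theorem 3.2 is an infinitesimal form, for discontinuous costates, of Rockafellar's monotonicity of convex Hamiltonian flows [8]. Our averaging kernel is that of Epanechnikov [4]. The passage from nearly optimal dual elements to rates follows [6] and [2].

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the norm of $L_2$ or $L_2\times R^n$, and $\|\cdot\|_\infty$ the uniform norm. Further, $\iota(\cdot\mid\Omega)$ is the indicator function of $\Omega$, $\Delta w(t)=w(t+)-w(t-)$, and $D_sw(t)=w(t+s/2)-w(t-s/2)$. The letters $c,C$ denote positive constants which may change from line to line.

## 1. PROBLEM FORMULATION

We consider the basic problem (BP):

$$\varphi(x(T))+\int_0^T f(x(t),u(t))\,dt\to\inf$$

subj. to $x(0)=x_0$, $u\in L_2[0,T,R^l]$, and

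$$\dot x=Ax+Bu\quad\text{a.e. on }[0,T],\tag{1}$$

where $x(t)\in R^n$ and $A,B$ are constant. All constraints are expressed by the value $+\infty$ of $f$ and $\varphi$. The state-space constraint is thus the convex set

$$X=\{x\mid f(x,u)<\infty\text{ for some }u\}.$$

In the whole paper we assume that

(i) $f$ and $\varphi$ are proper, convex and lower semicontinuous (l.s.c.),

(ii) $f(x,u)\ge c|u|^2-C(1+|x|)$,

(iii) BP has a finite value $\mu$ and an optimal pair $(\hat x,\hat u)$ with $x_0,\hat x(T)\in\operatorname{int}X$.

Condition (ii) holds automatically if the controls are confined to a bounded set. Nothing is assumed about the order of the constraints or about the contact set inside $(0,T)$.

A *process* is a quadruple $z=(x,u,y,y_T)$ in which $(x,u)$ solves (1) with any initial state, $u,y\in L_2$, $y_T\in R^n$, and

$$J(z)=\varphi(y_T)+\int_0^T f(y,u)\,dt<\infty .$$

Its *defects* are

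$$a=x(0)-x_0,\qquad b=x(T)-y_T,\qquad p=x-y .$$

Processes form a convex set, on which $J$ is convex and the defects are affine. By (i) and (ii),

$$J(z)\ge c\|u\|^2-C(1+\|u\|+|a|+|b|+\|p\|).\tag{2}$$

Hence upper bounds on the cost and the defects bound $u$ in $L_2$ and $x$ in $W_2^1$.

Let $\gamma(p,b)$ be the infimum of $J$ over processes with $a=0$ and given $p,b$. This is the perturbational functional (34) of [7]. Let $V(a,b)$ be the infimum over processes with $p=0$ and given $a,b$. In $V$ only the endpoints are perturbed, and all running constraints hold exactly. We compare the moduli

$$M(\delta)=\mu-\inf_{\|(p,b)\|\le\delta}\gamma(p,b),\qquad M_e(\varepsilon)=\mu-\inf_{|a|+|b|\le\varepsilon}V(a,b).$$

Both are finite, nondecreasing and concave, and vanish at $0$. In particular $M_e(C\varepsilon)\le CM_e(\varepsilon)$ for $C\ge1$, and likewise for $M$.

Fix $\eta\in(0,T/6)$ such that $\hat x(t)\in\operatorname{int}X$ on $E=[0,3\eta]\cup[T-3\eta,T]$, and put $I=[3\eta,T-3\eta]$. Let $\chi_0$ vanish outside $(\eta,T-\eta)$, equal $1$ on $[2\eta,T-2\eta]$, and be continuous and affine on the two remaining intervals.

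## 2. PERTURBATIONS OF THE DYNAMICS AND OF THE ENDPOINTS

**Theorem 2.1.** Under (i)–(iii), for $0<\delta\le1$,

$$c\,M_e(\delta)\le M(\delta)\le C\big[M_e(\delta^{4/5})+\delta^{4/5}\big].\tag{3}$$

The proof uses four lemmas and the following construction. For a compact $Z\subset\operatorname{int}X$, choose a polytope $P\subset\operatorname{int}X$ containing the closed $\sigma$-neighbourhood of $Z$, for some $\sigma>0$. Triangulate $P$, pick at each vertex a control for which $f$ is finite, and interpolate affinely. Composing with the projection onto $P$, we get a bounded Lipschitz map $v:R^n\to R^l$ with

$$f(w,v(w))\le C\quad\text{for }w\in P.\tag{4}$$

**Lemma 2.1.** Let $Z\subset\operatorname{int}X$ be compact, and let $z$ be a process with $x(E)\subset Z$ and $\|u\|\le R$. There is a process $\tilde z$ with the same $x(0)$ and $y_T$, with $\tilde y=x$ on $E$ and $\tilde y=y$ elsewhere, such that

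$$\|\tilde x-x\|_\infty\le C\|p\|,\qquad J(\tilde z)\le J(z)+C\|p\|.$$

For the given BP, $C$ depends only on $Z$ and $R$.

*Proof.* At the points of $E$ where $p\ne0$, put $w=x+\sigma p/|p|\in P$ and $\theta=|p|/(|p|+\sigma)$. Then $x=(1-\theta)y+\theta w$. Set $\tilde u=(1-\theta)u+\theta v(w)$ at these points and $\tilde u=u$ elsewhere. By convexity, (4) and (ii), on $E$ we have

$$f(x,\tilde u)\le f(y,u)+C\theta(1+|p|)\le f(y,u)+C|p|.$$

Moreover, $\int|\tilde u-u|\,dt\le C\|p\|(1+\|u\|)$, which bounds $\tilde x-x$. □

**Lemma 2.2.** There is a solution $(x^0,u^0)$ of (1), with some initial state, such that $\int_0^Tf(x^0,u^0)\,dt<\infty$ and $x^0(t)\in\operatorname{int}X$ for all $t\in[0,T]$.

*Proof.* Every trajectory of finite running cost lies in $\operatorname{cl}X$. Let $Z\subset\operatorname{int}X$ be a closed ball centred at $x_0$. There is $\tau>0$ such that the backward solution of $\dot x=Ax+Bv(x)$ from any point of $Z$ stays in $P$ for a time $2\tau$.

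We show by induction on $j$ that some trajectory of finite running cost lies in $\operatorname{int}X$ on $[0,\min(j\tau,T)]$. For $j=0$ take $\hat x$. Given such a pair $(x,u)$ for $j$, take its convex combination with $(\hat x,\hat u)$, giving it a small positive weight. The property is preserved, and now $x(0)\in Z$. Extend the pair to $[-2\tau,0]$ by the feedback $v$, and form

$$\frac1{2\tau}\int_0^{2\tau}(x,u)(t-s)\,ds,\qquad 0\le t\le T.$$

This pair solves (1), and has finite running cost by Jensen's inequality. For $t\le(j+1)\tau$, the mean of $x(t-s)$ over $s\in[\tau,2\tau]$ lies in $\operatorname{int}X$, and the mean over $[0,\tau]$ lies in $\operatorname{cl}X$. Their midpoint lies in $\operatorname{int}X$. □

**Lemma 2.3.** There are $\varepsilon_0,C>0$ such that every process with $|a|+|b|+\|p\|_\infty\le\varepsilon\le\varepsilon_0$ satisfies

$$J(z)\ge\mu-C[M_e(\varepsilon)+\varepsilon].$$

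*Proof.* We first realize every uniformly small defect $-g$ at a bounded cost. Use (4) with $Z=x^0([0,T])$. Put $\theta(t)=\exp\big(-L\int_t^T(1+|u^0|)\,d\tau\big)$, and for $g\in L_\infty$ solve

$$\dot e=Ae+\theta B\big(v(w)-u^0\big),\qquad w=x^0+\frac{e+g}{\theta},\qquad e(0)=0.$$

The right-hand side is Lipschitz in $e$. Since $v$ is bounded,

$$|e(t)|\le C_1\int_0^t\theta\,(1+|u^0|)\,d\tau\le C_1\theta(t)/L,$$

where $C_1$ is independent of $L$ and $g$. Take $L=2C_1/\sigma$ and $\varepsilon_0=\sigma\theta(0)/2$. If $\|g\|_\infty\le\varepsilon_0$, then $w(t)\in P$ a.e. Therefore

$$z_g=\big(x^0+e,\ (1-\theta)u^0+\theta v(w),\ (1-\theta)x^0+\theta w,\ \hat x(T)\big)$$

is a process with running defect $-g$. Its cost and endpoint defects are bounded independently of $g$.

Now let $z$ be as in the statement, with $\varepsilon>0$. Put $g=\varepsilon_0p/\varepsilon$ and $\lambda=\varepsilon/(\varepsilon+\varepsilon_0)\le1/2$. The process $(1-\lambda)z+\lambda z_g$ has running defect zero and endpoint defects at most $C\varepsilon$. Hence

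$$(1-\lambda)J(z)+\lambda J(z_g)\ge\mu-M_e(C\varepsilon),$$

and the assertion follows. □

Let $\rho(s)=\frac34(1-s^2)_+$ and $\rho_h(s)=\rho(s/h)/h$, so that

$$\int\rho_h\,ds=1,\qquad\int s^2\rho_h\,ds=\frac{h^2}5,\qquad\int\rho_h^2\,ds=\frac3{5h}.$$

A *cut-off* is a Lipschitz function $\chi:R\to[0,1]$ with compact support in $(0,T)$. For $h$ smaller than the distance of this support from $\{0,T\}$, define

$$(Kw)(t)=w(t)+\int\rho_h(s)\,\chi(t+s/2)\,\big(w(t+s)-w(t)\big)\,ds.\tag{5}$$

The *$(\chi,h)$-average* of a process $z$ is $\tilde z=(\tilde x,Ku,Ky,y_T)$, where $\tilde x$ solves (1) with the control $Ku$ and $\tilde x(0)=x(0)$.

**Lemma 2.4.** $K$ is a contraction in $L_2$ and in the uniform norm, and $J(\tilde z)\le J(z)$. The defects of $\tilde z$ are $a$, $b-e(T)$ and $Kp-e$, where

$$\dot e=Ae+\dot G,\quad e(0)=0,\qquad G(t)=\frac12\int\rho_h(s)\int_{t-s/2}^{t+s/2}\dot\chi(\tau)D_sx(\tau)\,d\tau\,ds.\tag{6}$$

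The function $G$ vanishes at distance greater than $h/2$ from $\operatorname{supp}\dot\chi$. With $C$ depending on $\chi$,

$$\|G\|+\|e-G\|_\infty\le Ch^2\|\dot x\|,\qquad\|\tilde x-x\|_\infty\le Ch^{1/2}\|\dot x\|.\tag{7}$$

*Proof.* The value $(Kw)(t)$ is the mean of $w$ with respect to a probability measure. The kernel $\rho_h(\tau-t)\chi((t+\tau)/2)$ is symmetric, so $K$ preserves integrals. Jensen's inequality now gives the first assertions.

Put $g_s=\dot\chi D_sx$. Differentiating (5), we obtain

$$\frac d{dt}Kx-K\dot x=\int\rho_h(s)g_s(t+s/2)\,ds=\frac12\int\rho_h(s)\big[g_s(t+s/2)-g_s(t-s/2)\big]ds=\dot G,$$

because $\rho_h$ is even and $g_{-s}=-g_s$. Hence $e=Kx-\tilde x$ satisfies (6). As $Kx=x$ at $0$ and $T$, the defects are as stated.

The inequality $\|g_s\|\le\|\dot\chi\|_\infty|s|\,\|\dot x\|$ bounds $\|G\|$, and $(e-G)(t)=\int_0^t\exp(A(t-\tau))AG(\tau)\,d\tau$. Finally, $|x(t+s)-x(t)|\le|s|^{1/2}\|\dot x\|$ bounds both $\|Kx-x\|_\infty$ and $\|G\|_\infty$ by $Ch^{1/2}\|\dot x\|$. □

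*Proof of Theorem 2.1.* In a process with $p=0$, replace $x$ by $x-\exp(At)a$. The cost is unchanged, the initial defect vanishes, and the other defects are at most $C(|a|+|b|)$. This gives the left inequality.

For the right one it suffices to consider small $\delta$. Let $z$ have $a=0$, $\|(p,b)\|\le\delta$ and $J(z)\le\mu$. By (2), $\|u\|$, $\|x\|_\infty$ and $\|\dot x\|$ are bounded by a constant.

Choose $\sigma_0>0$ such that the closed $2\sigma_0$-neighbourhood $Z$ of $\hat x(E)$ lies in $\operatorname{int}X$. Replace $z$ by $\theta z+(1-\theta)(\hat x,\hat u,\hat x,\hat x(T))$, with a fixed small $\theta>0$. At least the fraction $\theta$ of $\mu-J(z)$ is retained, so we may assume $\|x-\hat x\|_\infty\le\sigma_0$.

Put $h=\delta^{2/5}$ and let $\tilde z$ be the $(\chi_0,h)$-average of $z$. On $I$ we have $G=0$ and

$$|Kp|=|\rho_h*p|\le\delta h^{-1/2}=h^2.$$

By Lemma 2.4, for small $\delta$,

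$$\tilde x(E)\subset Z,\qquad|\tilde b|+\|\tilde p\|+\sup_I|\tilde p|\le Ch^2.$$

Lemma 2.1 turns $\tilde z$ into a process of cost at most $J(z)+Ch^2$, all of whose defects are uniformly bounded by $Ch^2$. Lemma 2.3 yields $\mu-J(z)\le C[M_e(h^2)+h^2]$. □

**Corollary 2.1.1.** If $\partial V(0,0)\ne\emptyset$, in particular if the origin lies in the relative interior of $\operatorname{dom}V$, then $M(\delta)=O(\delta^{4/5})$.

The upper bound in (3) is attained whatever the order of $M_e$ may be.

**Example 2.1.** Let $\omega\not\equiv0$ be continuous, concave and nondecreasing on $[0,\infty)$, with $\omega(0)=0$. Take $T=2$, $x_0=(0,1)$, zero running cost, and

$$\dot x^1=x^2,\quad\dot x^2=u,\qquad-2\le u\le-1,\quad x^1\le\tfrac14.$$

Put $\zeta(x)=x^1-\frac32x^2-\frac52$. Let $\varphi=-\omega(\zeta)$ where $\zeta\ge0$, and $\varphi=+\infty$ elsewhere. For every initial state, Taylor's formula gives

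$$\zeta(x(2))=x^1(\tfrac12)-\tfrac14-\int_{1/2}^2(t-\tfrac12)(u+2)\,dt .$$

Under the constraints this is nonpositive. It vanishes for $\hat u\equiv-2$, $\hat x^1=t-t^2$. Hence (i)–(iii) hold, $\mu=0$, and $M_e(\varepsilon)=\omega(\sqrt{13}\,\varepsilon/2)$.

Now use $u=-1$ on $[0,\tau]$ and $u=-2$ afterwards, with $\tau$ small. Then $\zeta(x(2))=(\tau-\tau^2)/2$, and for $t\ge\tau$

$$x^1(t)-\tfrac14=s-\big(t-\tfrac{1+\tau}2\big)^2,\qquad s=\tfrac\tau2-\tfrac{\tau^2}4.$$

The defect $p=((x^1-\frac14)_+,0)$ has $\|p\|^2=\frac{16}{15}s^{5/2}$. Thus $M(\delta)\ge c\,\omega(\delta^{4/5})$ for small $\delta$. Since $\omega(\varepsilon)\ge\omega(1)\varepsilon$ on $[0,1]$, this matches the right-hand side of (3).

*Remark.* Neither the interiority of $\hat x(T)$ nor the time invariance can be dropped. Take $\dot x=u$, $T=2$, $\varphi(x)=-x$, zero running cost, and either

- $x_0=-1$, $|u|\le1$, $x\le0$, or
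- $x_0=0$, $|u|\le\frac12$, $x(t)\le|t-1|$.

In both cases $M_e(\varepsilon)=\varepsilon$. A triangular violation of height $s$, at $t=2$ or $t=1$ respectively, lowers the cost by $s$ and has norm $O(s^{3/2})$. Hence $M(\delta)\ge c\,\delta^{2/3}$ for small $\delta$.

## 3. JUMPS OF THE COSTATE

For a function $\pi$ of bounded variation put $d\nu=d\pi+A^T\pi\,dt$. Let $\nu_a=\dot\pi+A^T\pi$ be the density of the absolutely continuous part of $\nu$, and let $\nu_s$ be its singular part. In the spirit of [9], we call $\pi$ a *costate* if

$$\begin{gathered}(\nu_a,B^T\pi)\in\partial f(\hat x,\hat u)\ \text{ a.e.},\qquad-\pi(T)\in\partial\varphi(\hat x(T)),\\ d\nu_s/d|\nu_s|\ \text{ is normal to }\operatorname{cl}X\text{ at }\hat x(t)\text{ for }|\nu_s|\text{-a.e. }t.\end{gathered}\tag{8}$$

Then $\nu_s$ vanishes on $E$. Use (4) with $Z=\hat x(E)$, and test the first inclusion at $(w,v(w))$ with $w=\hat x+\sigma\nu_a/|\nu_a|$. By (ii),

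$$\sigma|\nu_a|\le C+\langle B^T\pi,\hat u\rangle-f(\hat x,\hat u)\le C\quad\text{a.e. on }E.$$

So $\pi$ is Lipschitz on $E$, and its jumps lie in the interior of $I$.

If $y$ is continuous on $I$, then $y(I)\subset\operatorname{cl}X$, and (8) gives

$$J(z)-\mu\ge\int\langle y-\hat x,d\nu\rangle+\int\langle B^T\pi,u-\hat u\rangle\,dt-\langle\pi(T),y_T-\hat x(T)\rangle.\tag{9}$$

Since $d\langle\pi,x-\hat x\rangle=\langle x-\hat x,d\nu\rangle+\langle B^T\pi,u-\hat u\rangle dt$, this is equivalent to

$$J(z)\ge\mu-\langle\pi(0),a\rangle+\langle\pi(T),b\rangle-\int\langle p,d\nu\rangle.\tag{10}$$

**Theorem 3.1.** Under (i)–(iii), a costate exists if and only if $\partial V(0,0)\neq\emptyset$.

*Proof.* Necessity is (10) with $p=0$. Conversely, let $\partial V(0,0)\ne\emptyset$, so that $M_e(\varepsilon)\le C\varepsilon$. The infimum of $J$ for given defects is a convex function on $R^n\times R^n\times C[0,T,R^n]$, equal to $\mu$ at the origin. By Lemma 2.3 and convexity, it is everywhere at least $\mu-C(|a|+|b|+\|p\|_\infty)$. By the Hahn–Banach theorem it has a subgradient $(-\pi_0,\pi_T,-\nu)$ at the origin.

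Solve $d\pi+A^T\pi\,dt=d\nu$ backwards from $\pi(T)=\pi_T$. Then (9) holds for all processes with $a=0$ and continuous $y$. Varying $y_T$ gives the terminal condition in (8).

For $(w,w',\alpha)\in\operatorname{epi}f$ and continuous $\theta:[0,T]\to[0,1]$, insert $(y,u)=(1-\theta)(\hat x,\hat u)+\theta(w,w')$ into (9). It follows that the measure

$$\big[\alpha-f(\hat x,\hat u)-\langle B^T\pi,w'-\hat u\rangle\big]dt-\langle w-\hat x,d\nu\rangle$$

is nonnegative. So are its absolutely continuous and singular parts. Letting $(w,w',\alpha)$ run through a countable dense subset of $\operatorname{epi}f$, we obtain the rest of (8). □

**Theorem 3.2.** Let (i)–(iii) hold and let a costate exist.

(a) For every costate $\pi$ and every optimal trajectory $\bar x$, the product $\langle\dot\pi,\dot{\bar x}\rangle$ coincides a.e. with a nondecreasing function $Q$ on $(0,T)$. The sum

$$S(\pi,\bar x)=\sum_t\big(\Delta Q(t)\big)^{1/3}\,|\Delta\pi(t)|^{4/3}$$

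is finite.

(b) There is an optimal trajectory $\bar x$ such that, for every costate $\pi$,

$$\limsup_{\delta\to0}\frac{M(\delta)}{\delta^{4/5}}\le\Big(\frac{225}{512}\Big)^{1/5}S(\pi,\bar x)^{3/5}.\tag{11}$$

In particular, $M(\delta)=o(\delta^{4/5})$ if some costate is continuous, even if it is not absolutely continuous.

The singular part of $d\pi$ may be dense in an interval, so the cut-offs must be adapted to it. Put

$$Y_L=\{\tau\mid|d\pi|\big((\tau-s,\tau+s)\big)\le Ls\text{ for all }s>0\}.$$

These sets are closed. By Lebesgue's differentiation theorem their union has full measure. Call a cut-off *adapted* if $\dot\chi=0$ a.e. outside some $Y_L$.

The function $\chi_0$ is adapted. If $F_1,F_2\subset Y_L\cap(0,T)$ are compact sets of positive measure with $\max F_1<\min F_2$, then another adapted cut-off is given by

$$\dot\chi=1_{F_1}/\operatorname{meas}F_1-1_{F_2}/\operatorname{meas}F_2 .\tag{12}$$

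**Lemma 3.1.** Let $\chi$ be adapted. Let $h\to0$ along a sequence, and let the trajectories $x_h$ of processes $z_h$ converge weakly in $W_2^1$ to $\bar x$. Then the functions $e$ of (6) satisfy

$$\ell(e):=\int\langle e,d\nu\rangle-\langle\pi(T),e(T)\rangle=\frac{h^2}{10}\int\dot\chi\,\langle\dot\pi,\dot{\bar x}\rangle\,dt+o(h^2).$$

*Proof.* Integration by parts in (6) and Fubini's theorem give

$$\ell(e)=-\int\langle\pi,\dot G\rangle dt=\int\langle G,d\pi\rangle=\frac12\int\rho_h(s)\int\dot\chi\,\langle D_sx_h,D_s\pi\rangle\,d\tau\,ds.$$

Substitute $s=h\xi$ and fix $\xi\ne0$. On $Y_L$ we have $|D_s\pi/s|\le L$, so $\dot\chi D_s\pi/s\to\dot\chi\dot\pi$ strongly in $L_2$. The moving averages $D_sx_h/s$ of $\dot x_h$ converge weakly to $\dot{\bar x}$ in $L_2(\operatorname{supp}\chi)$. Thus the inner integral divided by $s^2$ tends to $\int\dot\chi\langle\dot\pi,\dot{\bar x}\rangle dt$, and it is bounded uniformly in $\xi$ and $h$. Dominated convergence completes the proof. □

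*Proof of Theorem 3.2.* (a) The $(\chi,h)$-average of an optimal process without defects has cost at most $\mu$, and its component $y$ is continuous. So (10) gives $\ell(e)\le0$. By Lemma 3.1 with the cut-off (12), the mean of $\langle\dot\pi,\dot{\bar x}\rangle$ over $F_1$ does not exceed its mean over $F_2$. Since $L,F_1,F_2$ are arbitrary, this function is essentially nondecreasing. Both $\sum\Delta Q$ and $\sum|\Delta\pi|^2$ are finite over $I$, so $S<\infty$ by Hölder's inequality.

(b) Take a sequence $\delta\to0$ realizing the upper limit, and processes $z$ with

$$a=0,\qquad\|(p,b)\|\le\delta,\qquad J(z)\le\mu-M(\delta)+\delta.$$

By (2), along a subsequence $(x,u)$ converges weakly to some $(\bar x,\bar u)$, while $y\to\bar x$ in $L_2$ and $y_T\to\bar x(T)$. The cost is convex and l.s.c., so $(\bar x,\bar u)$ is optimal. Put $h=\delta^{2/5}$.

Let $t_1,t_2,\dots$ be the jump times of a costate $\pi$, and put $m_j=|\Delta\pi(t_j)|$, $\kappa_j=\Delta Q(t_j)$. Fix, in this order:

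- numbers $0<\lambda_j\le\Lambda$ for $j\ge1$;
- a number $\lambda_0\in(0,1)$ and an integer $N$;
- cut-offs $\chi_1,\dots,\chi_N$ of the form (12), with disjoint supports inside $I$ and with $\chi_j=1$ near $t_j$.

Starting from $z$, take successively the $(\chi_j,\lambda_jh)$-averages for $j=0,1,\dots,N$. Denote the corresponding operators and errors by $K_j$ and $e_j$, and put $\mathcal K=K_N\cdots K_0$. By Lemma 2.4, all intermediate trajectories are bounded in $W_2^1$ and converge weakly to $\bar x$.

If $i>j$, the function $G$ of step $j$ vanishes near $\operatorname{supp}\chi_i$. There $\dot e_j=Ae_j=O(h^2)$, so $\|K_ie_j-e_j\|_\infty=O(h^3)$. The final defects are therefore $b-\sum e_j(T)$ and $\mathcal Kp-\sum e_j+O(h^3)$, with a uniform remainder. The function $\mathcal Ky$ is continuous on $I$. Now (10) and Lemma 3.1 yield

$$M(\delta)\le\int\langle\mathcal Kp,d\nu\rangle-\frac{h^2}{10}\sum_{j=0}^N\lambda_j^2\int\dot\chi_jQ\,dt+o(h^2).\tag{13}$$

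We split the first integral into three parts. The part over $E$ is $O(\delta)=o(h^2)$, because $\nu$ has a bounded density there.

For $j\le N$ and small $h$, we have $(\mathcal Kp)(t_j)=(\rho_{\lambda_jh}*\rho_{\lambda_0h}*p)(t_j)$. These kernels, centred at the points $t_j$, have disjoint supports and squared norms at most $3/(5\lambda_jh)$. Hence the atoms $t_1,\dots,t_N$ contribute at most

$$h^2\Big(\frac35\sum_{j=1}^N m_j^2/\lambda_j\Big)^{1/2}.$$

Let $\bar\nu$ be the restriction of $|\nu|$ to $I\setminus\{t_1,\dots,t_N\}$, and put $H=(\Lambda+1)h$. For $t\in I$ and small $h$,

$$|\mathcal Kp(t)|\le\frac1{\lambda_0h}\int_{t-H}^{t+H}|p|\,d\tau.$$

By the Schwarz inequality,

$$\int|\mathcal Kp|\,d\bar\nu\le\frac{\delta}{\lambda_0h}\Big(2H\,(\bar\nu\otimes\bar\nu)\{|t-t'|\le2H\}\Big)^{1/2}=\frac{h^2}{\lambda_0}\Big(2(\Lambda+1)\sum_{j>N}m_j^2+o(1)\Big)^{1/2}.$$

Divide (13) by $h^2=\delta^{4/5}$ and let $\delta\to0$. Next shrink the support of each $\chi_j$, $j\ge1$, to $t_j$, so that $-\int\dot\chi_jQ\,dt\to\kappa_j$. Then let $N$ exhaust the jump times, and finally let $\lambda_0\to0$. We obtain

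$$\limsup_{\delta\to0}\frac{M(\delta)}{\delta^{4/5}}\le\Big(\frac35\sum_{j\ge1}\frac{m_j^2}{\lambda_j}\Big)^{1/2}+\frac1{10}\sum_{j\ge1}\kappa_j\lambda_j^2.$$

Choose $\lambda_j=\min(\Lambda,\xi m_j^{2/3}\kappa_j^{-1/3})$ with $\xi>0$, where $\lambda_j=\Lambda$ if $\kappa_j=0$, and let $\Lambda\to\infty$. The bound becomes $(3S/(5\xi))^{1/2}+\xi^2S/10$. Its infimum over $\xi$ is the right-hand side of (11). □

The bound (11) is exact in the following case, in which the contact set may still be infinite.

**Theorem 3.3.** In addition to (i)–(iii), let $f=\psi+\iota(x\mid X)$, where $\psi$ is a convex quadratic polynomial and $X$ is a polyhedron. Let $(A,B)$ be controllable. Let $\pi$ be a costate such that at each of its jump times $\hat x$ lies on only one facet of $X$. Then

$$\lim_{\delta\to0}\frac{M(\delta)}{\delta^{4/5}}=\Big(\frac{225}{512}\Big)^{1/5}S(\pi,\hat x)^{3/5}.$$

*Proof.* By (ii), $\psi_{uu}$ is positive definite. The difference $(x,u)$ of two optimal pairs lies a.e. in the kernel of the Hessian of $\psi$. Hence $u=-\psi_{uu}^{-1}\psi_{ux}x$, and $x(0)=0$ forces $x=0$. Thus $\bar x=\hat x$ in (11), and only the lower bound remains to be proved.

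By (8), $B^T\pi=\psi_u(\hat x,\hat u)$, so $\hat u$ has bounded variation. Moreover, $\Delta\pi(t_j)=m_jn_j$, where $n_j$ is the outer unit normal of the active facet. Since $\langle n_j,\hat x\rangle$ is maximal at $t_j$,

$$0\ge\langle n_j,B\Delta\hat u(t_j)\rangle=m_j\langle B^Tn_j,\psi_{uu}^{-1}B^Tn_j\rangle.$$

Therefore $B^Tn_j=0$, and $\hat u$ is continuous. The function $\langle n_j,\hat x\rangle$ is then of class $C^2$, and its second derivative at $t_j$ is $-c_j:=\langle A^Tn_j,\dot{\hat x}(t_j)\rangle$. For $0<t<T$, normals to $X$ at $\hat x(t)$ are orthogonal to $\dot{\hat x}(t)$. Consequently $Q=\langle\psi_x-A^T\pi,\dot{\hat x}\rangle$ a.e., and $\kappa_j=m_jc_j$.

Take a finite set $F$ of indices with $c_j>0$, and put $S_F=\sum_Fm_j^{5/3}c_j^{1/3}$. Choose disjoint closed intervals around these $t_j$, in each of which $\hat x$ meets the boundary of $X$ only at $t_j$. By controllability, there are solutions $(\xi_j,v_j)$ of (1), supported in the respective intervals, with $\xi_j(t_j)=n_j$. Integrating $d\langle\pi,\xi_j\rangle$ gives

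$$\int\big(\langle\psi_x,\xi_j\rangle+\langle\psi_u,v_j\rangle\big)dt=-m_j .$$

Put $s_j=\varepsilon m_j^{2/3}c_j^{1/3}$ and $(x,u)=(\hat x,\hat u)+\sum_Fs_j(\xi_j,v_j)$. Let $y$ be the projection of $x$ onto $X$, and let $y_T=\hat x(T)$. Then $a=b=0$. As $\varepsilon\to0$,

$$\|p\|^2\sim\sum_F\int\big(s_j-\tfrac12c_jt^2\big)_+^2\,dt=\frac{16\sqrt2}{15}\,\varepsilon^{5/2}S_F,$$

$$J(z)=\mu-\varepsilon S_F+O(\varepsilon^2+\|p\|).$$

Hence $\liminf\delta^{-4/5}M(\delta)\ge(225/512)^{1/5}S_F^{3/5}$. The supremum of $S_F$ over $F$ is $S(\pi,\hat x)$. □

**Example 3.1.** In the Bryson–Denham problem one minimizes $\frac12\int_0^1u^2dt$ for the double integrator, with $x(0)=(0,1)$, $x(1)=(0,-1)$ and $x^1\le\frac15$. Conditions (8) hold with

$$\hat u=-\tfrac45-\tfrac{24}5\,|t-\tfrac12|,\qquad\pi=(-\dot{\hat u},\hat u).$$

There is one jump, with $m_1=48/5$ and $c_1=4/5$. Thus $M(\delta)\sim\frac{48}5\big(\frac{45}{128}\big)^{1/5}\delta^{4/5}\approx7.79\,\delta^{4/5}$.

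## 4. PERTURBATIONS OF THE CONSTRAINTS AND DUAL METHODS

For the first dualisation of [7] we assume in addition that

(iv) $f=\psi+\iota(x\mid q\le0)$ and $\varphi=\varphi_0+\iota(x\mid q_T\le0)$, where $\psi,\varphi_0$ satisfy (i), (ii) and $q,q_T$ have finite convex components. There are $(w,w')\in\operatorname{dom}\psi$ and $w_T\in\operatorname{dom}\varphi_0$ with $q(w)<0$ and $q_T(w_T)<0$.

The last requirement concerns single points, not trajectories. Terminal equalities may be kept in $\varphi_0$. Let $h_0(d,d_T)$ be the optimal value when the constraints are replaced by $q(x(t))\le d(t)$ and $q_T(x(T))\le d_T$, with $d\in L_2$.

**Lemma 4.1.** Under (i)–(iv), if $\|(d,d_T)\|\le\delta\le1$, then $h_0(d,d_T)\ge\mu-C[M(\delta)+\delta]$.

*Proof.* Let $(x,u)$ be feasible for the perturbed problem, with cost at most $\mu$. As in (2), $\|u\|+\|x\|_\infty\le C$. Let all components of $q(w)$ and $q_T(w_T)$ be at most $-\sigma<0$. Put

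$$\theta=\frac{|d|}{|d|+\sigma},\qquad(y,\tilde u)=(1-\theta)(x,u)+\theta(w,w').$$

Then $q(y)\le0$. Define $y_T$ in the same way from $x(T)$, $w_T$ and $d_T$. Since $\psi(x,u)$ and $\varphi_0(x(T))$ are bounded below, the cost increases by at most $C\delta$. Also $\int|\tilde u-u|\,dt\le C\delta$. Together with the trajectory of $\tilde u$ from $x_0$, we obtain a process whose defects are at most $C\delta$. □

Let $\Gamma$ denote either $h_0+r\|\cdot\|^2$ with $r>0$, or $\gamma$. The corresponding dual objective of [7] is $g=-\Gamma^*$. Suppose that $\nabla g$ is Lipschitz with constant $1/s$, and consider the iteration

$$p^*_{k+1}=p^*_k+s\nabla g(p^*_k).\tag{14}$$

In the first case the Lipschitz condition always holds with $s=2r$. Then (14) is the multiplier scheme (18, 19) of [7] with exact minimization, and $\|\nabla g\|$ bounds the $L_2$-norm of the constraint violation. In the second case the condition holds for small $s$ if, for example, $f$ and $\varphi$ are strongly convex.

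**Theorem 4.1.** Assume (i)–(iii), this Lipschitz condition and, in the first case, (iv). Let $M_e(\varepsilon)=O(\varepsilon^\alpha)$ as $\varepsilon\to0$, where $0<\alpha\le1$, and put $\beta=2\alpha/(5-2\alpha)$. Then

$$\mu-g(p_k^*)=O(k^{-\beta}),\qquad\|p_k^*\|=O(k^{(1-\beta)/2}),\qquad\|\nabla g(p_k^*)\|=O(k^{-(1+\beta)/2}).$$

For the multiplier scheme applied to Example 2.1 with $\omega(\zeta)=\zeta^\alpha$, $q(x)=x^1-\frac14$ and $\varphi_0=\varphi$, the first two orders are exact for every $r$ and $p_0^*$.

*Proof.* By Theorem 2.1, Lemma 4.1 and convexity, $\Gamma(p)\ge\mu-C(\|p\|^{4\alpha/5}+\|p\|)$ for all $p$. Fenchel's duality theorem gives, for large $R$,

$$\max_{\|w^*\|\le R}g(w^*)=\inf_p\big[\Gamma(p)+R\|p\|\big]\ge\mu-CR^{-4\alpha/(5-4\alpha)}.\tag{15}$$

We use three standard properties of (14). The norms $\|\nabla g(p_k^*)\|$ do not increase. Each step raises $g$ by at least $\frac s2\|\nabla g(p_k^*)\|^2$. For every $w^*$,

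$$2s\big[g(w^*)-g(p^*_{k+1})\big]\le\|p_k^*-w^*\|^2-\|p_{k+1}^*-w^*\|^2.$$

Summing the last inequality, we obtain

$$2sk\big[\mu-g(p_k^*)\big]+\|p_k^*-w^*\|^2\le\|p_0^*-w^*\|^2+2sk\big[\mu-g(w^*)\big].$$

Take for $w^*$ the maximizer in (15) with $R=k^{(1-\beta)/2}$. The right-hand side is then $O(k^{1-\beta})$. As $g\le\mu$, this proves the first two estimates. The third follows by summing the increments of $g$ from $\lfloor k/2\rfloor$ to $k$.

In Example 2.1, the controls constructed there give, for all small $\delta$,

$$g(p^*)\le\mu-c\,\delta^{4\alpha/5}+r\delta^2+\|p^*\|\delta.$$

Optimizing in $\delta$, we get $\mu-g(p^*)\ge c(1+\|p^*\|)^{-4\alpha/(5-4\alpha)}$. By this inequality, the upper bound on either of the first two quantities implies the matching lower bound on the other. □

If a costate exists, then $\alpha=1$, and the three orders are $k^{-2/3}$, $k^{1/6}$ and $k^{-5/6}$. The example shows that even then the multipliers need not be bounded, as Theorem 2.4 of [7] assumes.

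## 4. CONCLUSION

Under (i)–(iii), the modulus of lower semicontinuity of $\gamma$ is controlled by the finite-dimensional function $V$, at the sharp price of replacing $\delta$ by $\delta^{4/5}$. Under (iv) the same upper bound holds for $h_0$. If $V$ is subdifferentiable at the origin, only the times at which both the costate and the monotone function $\langle\dot\pi,\dot x\rangle$ jump can contribute a term of order $\delta^{4/5}$.

Equality in (11) has been proved only for the class of Theorem 3.3. We do not know whether $\delta^{-4/5}M(\delta)$ has a limit for all nonsmooth data admitting a costate.
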